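# THE COST OF AN APPEAL: CONDITIONALLY TIGHT BOUNDS FOR CORRECTING ONLINE GRADIENT DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An appeal changes one label, but a gradient learner has built every later step on that label. The reputation mechanism FARR-SC therefore replays its calibration ledger, at a cost of up to $T$ steps per correction. We determine how far this cost can fall.

For FARR-SC's clipped logistic intercept with steps in $[\eta,1]$, we maintain the replayed state to any inverse-polynomial accuracy in $\tilde O(\min\{T,1/\eta\}^{1/2})$ time per correction, provided a correction leaves the other records' steps unchanged. Under the online matrix–vector (OMv) conjecture, the exponent is optimal. With the schedule $t^{-1/2}$, the cost is thus $T^{1/4\pm o(1)}$ for confidences in $[1/2,1]$ and $T^{1/2\pm o(1)}$ for arbitrary confidences.

Without the clip, polylogarithmic time suffices. The same holds for unprojected logistic regression with bounded iterates in any fixed dimension. With the clip and inverse-polynomial accuracy, the strong exponential time hypothesis (SETH) forces the exponent toward one as the dimension grows. For a two-parameter perceptron with offsets, SETH excludes any polynomial saving over replay, even at accuracy $1/4$.

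## 1 INTRODUCTION

A platform records that an agent failed a task, learns from the failure, and moves on. Much later the outcome is overturned. The platform would now like to hold the state it would have held had the record been right from the start.

FARR-SC (Anonymous, under review) makes this exact correction part of its design. Its source and specialist ledgers are sums, so one term can be exchanged for another. Its calibration intercept is the last iterate of online gradient descent, which depends on the order of the records. Its Algorithm 2 recomputes that iterate from the affected checkpoint, so an old appeal costs a pass over nearly the whole history.

We show that most of this pass can be avoided, and we identify the part that cannot under standard conjectures. The answer turns on a small implementation choice: FARR-SC clips its predicted probability to $[0.02,0.98]$ *before* forming the gradient. A long run of unclipped logistic steps compresses into one short polynomial. Clipped steps have kinks, and kinks can store a lookup table.

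Each kink also contracts the state, which limits how large a table a trajectory can usefully read. Balancing these effects gives the exponent $1/4$ at the standard step size. Table 1 collects the results.

**Table 1:** Time per correction. Accuracy is inverse-polynomial except in the last row. Section 2 defines corrections, and $\gamma>0$ is any constant.

| Learner | Upper bound | Lower bound |
|---|---|---|
| Clipped intercept, schedule $t^{-1/2}$, confidences in $[1/2,1]$ | $\tilde O(T^{1/4})$ | $T^{1/4-\gamma}$ (OMv) |
| Clipped intercept, arbitrary confidences | $\tilde O(T^{1/2})$ | $T^{1/2-\gamma}$ (OMv) |
| Unclipped intercept | $\tilde O(1)$ | |
| Unclipped, fixed dimension, unprojected bounded iterates | $\tilde O(1)$ | |
| Clipped, sufficiently large fixed dimension | $\tilde O(T)$ (replay) | $T^{1-\gamma}$ (SETH) |
| Perceptron with offsets, dimension 2, accuracy $1/4$ | $\tilde O(T)$ (replay) | $T^{1-\gamma}$ (SETH) |

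## 2 Problem Formulation

A calibration ledger has $T\ge2$ ordered records. Record $t$ holds a base logit $h_t$, a label $F_t\in\{0,1\}$, and a step $\eta_t=\alpha_tv_t\in[0,1]$. Here $\alpha_t$ is the scheduled rate and $v_t$ is the validation confidence. For a constant $B\ge1$ and $b_1=0$, the intercept follows

$$b_{t+1}=\Pi_{[-B,B]}\big(b_t-\eta_t\,(g(h_t+b_t)-F_t)\big).\tag{1}$$

FARR-SC uses $g=\bar\sigma:=\mathrm{clip}(\sigma,0.02,0.98)$, where $\sigma$ is the logistic function. We also study the unprojected model with $w_1=0\in\mathbb R^d$ and features $\|x_t\|_2\le1$:

$$w_{t+1}=w_t-\eta_t\,\big(g(h_t+\langle x_t,w_t\rangle)-F_t\big)\,x_t.\tag{2}$$

The link $g=\sigma$ gives logistic regression, and $g(s)=\mathbf 1\{s\ge0\}$ gives the perceptron. Each of these updates is a (sub)gradient step on a convex loss.

A *correction* replaces one record and leaves the others, including their steps, unchanged. This covers label corrections under any label-independent schedule. It also covers confidence corrections when $\alpha_t$ depends only on $t$. A *correction structure* with accuracy $\delta\le1/2$ preprocesses the ledger. After each correction it reports the final iterate of the corrected ledger to within $\delta$.

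We use the word RAM. Inputs have $\mathrm{polylog}(T/\delta)$ bits, and $\tilde O$ hides factors of that size. Our upper bounds are deterministic and worst-case. Our lower bounds use $O(\log T)$-bit inputs and only label flips. They allow amortization over the corrections, and randomized answers that are each correct with probability $2/3$.

## 3 THE CORRECTION TREE

Place the records at the leaves of a balanced binary tree. Each node represents the composition of its records' updates, and a correction rebuilds the ancestors of one leaf. Appendix A gives the procedures in full.

**Analytic compression.** A logistic step, extended to complex parameters, maps the tube $\|\mathrm{Im}\,w\|\le\pi/2$ into itself. Every composition of such steps is therefore holomorphic on the same tube. On a bounded real domain it is close to a polynomial of logarithmic degree.

**Quiet trajectories.** Call a record *active* for a trajectory if its probability is not clipped. The starting points with at most $r$ active records in a node, and no projection, fall into $O(r)$ intervals. The node's map is analytic on each, and we store one polynomial per interval.

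**Active trajectories.** After $K=\tilde O(1/\eta)$ active records, or one projection, a trajectory has nearly merged with one of $O(1)$ reference trajectories. We store the endpoints of those references.

Rebuilding the polynomials costs $\tilde O(r)$. Following a trajectory until it finishes or merges costs $\tilde O(K/r)$. We choose $r\approx\sqrt K$.

## 4 THEORY

The upper bounds are unconditional. Each lower bound uses one part of the following assumption.

**Assumption 1 (Hardness conjectures).**

*(OMv) For no $\gamma>0$ can a bounded-error algorithm preprocess an $n\times n$ Boolean matrix in polynomial time and then compute its Boolean products with $n$ online vectors in total time $O(n^{3-\gamma})$.*

*(OV) For every $\gamma>0$ there is $c$ such that no bounded-error $O(n^{2-\gamma})$-time algorithm decides whether two sets of $n$ vectors in $\{0,1\}^{c\log_2 n}$ contain an orthogonal pair, one from each set.*

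Henzinger et al. (2015) introduced OMv and showed that allowing polynomial preprocessing gives an equivalent conjecture. OV follows from randomized SETH (Impagliazzo et al., 2001; Williams, 2005).

**Theorem 1 (Correction cost of the clipped intercept).** *Consider (1) with $g=\bar\sigma$.*

*(a) If all steps lie in $[\eta,1]$ for a given $\eta\ge0$, there is a correction structure with accuracy $\delta$, preprocessing time $\tilde O(T)$, and correction time $\tilde O(\min\{T,1/\eta\}^{1/2})$.*

*(b) Fix $\beta,\gamma>0$ and let $\eta=T^{-\beta}$. Under OMv, no structure with polynomial preprocessing and accuracy $\eta^5$ has correction time $O(\min\{T,1/\eta\}^{1/2-\gamma})$, even when all steps lie in $[\eta/2,\eta]$.*

**Corollary 1 (The standard schedule).** *Assume OMv. For the clipped intercept with $\alpha_t=t^{-1/2}$, accuracy $T^{-5}$, and polynomial preprocessing, the optimal exponent of $T$ in the correction time is $1/4$ for $v_t\in[1/2,1]$. It is $1/2$ for $v_t\in[0,1]$.*

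**Theorem 2 (Removing the clip).** *Let $g=\sigma$.*

*(a) For (1), preprocessing time $\tilde O(T)$ and correction time $\tilde O(1)$ suffice.*

*(b) For (2) with fixed $d$, suppose every iterate of every version of the ledger has norm at most a given $R\ge2$. Then correction time $U=(R\log(T/\delta))^{O(d)}$ and preprocessing time $O(TU)$ suffice.*

FARR-SC's calibration regret bound (its Theorem 6) needs only a convex surrogate with bounded derivative, so it also holds for $g=\sigma$. A platform can therefore clip the probability it reports and learn from the unclipped one. This changes the learner, keeps that guarantee for the logistic loss, and makes corrections polylogarithmic.

**Theorem 3 (Where replay is nearly optimal).** *Assume OV, and fix $\gamma\in(0,1)$ and $p\ge1$. Consider (2) with $\eta_t=T^{-1/2}$ and all iterates in the unit ball. No structure has preprocessing time $O(T^p)$ and correction time $O(T^{1-\gamma})$ in either of these cases:*

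*(a) $g=\bar\sigma$, accuracy $T^{-21}$, and a suitable constant dimension $d=d(\gamma,p)$;*

*(b) the perceptron, accuracy $1/4$, and $d=2$.*

Theorems 2(b) and 3(a) apply to the same dimension, steps and accuracy. The clip is the only difference between their update rules.

## 5 Related work

Editing a past operation is the subject of retroactive data structures (Demaine et al., 2007). Chung et al. (2022) show that rollback is conditionally optimal for certain purpose-built problems. Chatziafratis et al. (2019) encode space-bounded computation in online gradient descent of growing dimension, and our reductions share their view of examples as instructions. Jiang et al. (2023) prove OMv hardness for high-accuracy dynamic least squares, again as a function of dimension. Our bounds are in the history length, for standard convex learners of constant dimension. To our knowledge they are the first of that kind.

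Machine unlearning supplies the closest algorithms. Additive statistics (Cao & Yang, 2015), checkpoints (Bourtoule et al., 2021) and trees of mergeable summaries (Ghazi et al., 2023) restrict or reorganize the learner. DeltaGrad (Wu et al., 2020) approximates a corrected trajectory but still traverses it. Huggins et al. (2017) compress logistic likelihoods into polynomials, whereas we compress order-dependent compositions of updates.

The invariant tube is a complex counterpart of the nonexpansiveness used by Hardt et al. (2016). Merging with reference trajectories adapts monotone coupling (Propp & Wilson, 1996). The last stage of Theorem 3(b) uses the $\eta\sqrt T$ instability of nonsmooth gradient descent identified by Bassily et al. (2020).

## 6 Limitations

*Hardness.* The lower bounds are conditional. Those for the clipped link need inverse-polynomial accuracy and do not exclude faster coarse approximations. *Schedules.* The upper bounds do not cover a confidence change that rescales all later steps. *Practice.* The logarithmic factors are not optimized, and we report no experiments.

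## 7 Conclusion

FARR-SC's linear-time calibration replay can be replaced by an $\tilde O(\min\{T,1/\eta\}^{1/2})$-time correction. Under OMv, no smaller exponent is possible at inverse-polynomial accuracy. Moving the clip out of the gradient removes the remaining polynomial cost.

## REFERENCES

Anonymous. Robust AI-agent reputation via delayed-validation online learning. Under review.

R. Bassily, V. Feldman, C. Guzmán, and K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*, 2020.

L. Bourtoule et al. Machine unlearning. *IEEE S&P*, 2021.

Y. Cao and J. Yang. Towards making systems forget with machine unlearning. *IEEE S&P*, 2015.

V. Chatziafratis, T. Roughgarden, and J. Wang. On the computational power of online gradient descent. *COLT*, 2019.

L. Chung, E. Demaine, D. Hendrickson, and J. Lynch. Lower bounds on retroactive data structures. *ISAAC*, 2022.

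E. Demaine, J. Iacono, and S. Langerman. Retroactive data structures. *ACM Transactions on Algorithms*, 2007.

B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sekhari, and C. Zhang. Ticketed learning–unlearning schemes. *COLT*, 2023.

M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

M. Henzinger, S. Krinninger, D. Nanongkai, and T. Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. *STOC*, 2015.

J. Huggins, R. Adams, and T. Broderick. PASS-GLM: Polynomial approximate sufficient statistics for scalable Bayesian GLM inference. *NeurIPS*, 2017.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.

S. Jiang, B. Peng, and O. Weinstein. The complexity of dynamic least-squares regression. *FOCS*, 2023.

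O. D. Kellogg. On bounded polynomials in several variables. *Mathematische Zeitschrift*, 1928.

J. Propp and D. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Structures & Algorithms*, 1996.

L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.

R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 2005.

Y. Wu, E. Dobriban, and S. Davidson. DeltaGrad: Rapid retraining of machine learning models. *ICML*, 2020.

## A Theory Details

Write $\ell=\ln49$ and $c_0=0.0196$. Then $\bar\sigma=\sigma$ on $[-\ell,\ell]$, and on that interval $\sigma'\ge\sigma'(\pm\ell)=c_0$. The tree has height $H=\lceil\log_2T\rceil$. Let $\Phi_u$ be the exact composition of the records in node $u$. Its earlier and later children are $u_0,u_1$, with maps $\Phi_0,\Phi_1$.

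### A.1 Analytic compression

We use three classical facts.

1. A function holomorphic and bounded by $M$ inside the Bernstein ellipse of parameter $\rho>1$ has $j$th Chebyshev coefficient at most $2M\rho^{-j}$ in absolute value (Trefethen, 2013, Ch. 8).
2. Degree-$D$ interpolation at Chebyshev points has sup-norm operator norm $\Lambda=O(\log D)$ (ibid., Ch. 15).
3. On a Euclidean ball of radius $R$, a polynomial of total degree $D$ satisfies $\|\nabla P\|\le D^2\sup|P|/R$ (Kellogg, 1928).

**Lemma 1 (Invariant tube).** *Let $\varphi$ be a composition of at most $T$ maps, each a step (2) with $g=\sigma$ or a real translation of length at most 1. Then $\varphi$ is 1-Lipschitz on $\mathbb R^d$. For $R\ge1$ and $0<\xi\le1/2$, it is within $\xi$ on $[-R,R]^d$ of a polynomial map of degree $O_d(R\log(TR/\xi))$.*

*Proof.* A step has real Jacobian $I-\eta_t\sigma'x_tx_t^\top$, of norm at most 1. For real $a$ and $|y|\le\pi/2$, we have $|\sigma(a+iy)|\le1$ and

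$$\mathrm{Im}\,\sigma(a+iy)=\frac{\sin y}{2(\cosh a+\cos y)}=\lambda y\quad\text{for some }\lambda\in[0,1/2].$$

If $\|\mathrm{Im}\,w\|\le\pi/2$, a step therefore sends $\mathrm{Im}\,w$ to $(I-\eta_t\lambda x_tx_t^\top)\mathrm{Im}\,w$, whose norm is no larger. Hence $\varphi$ is holomorphic on this tube, and $\|\varphi(w)-w\|\le2T$ there.

The tube contains a product of Bernstein ellipses around $[-R,R]$ with parameter $1+\Omega(1/(R\sqrt d))$. Apply fact 1 in each variable and truncate the series. □

### A.2 Coalescence

Sections A.2–A.4 prove Theorems 1(a) and 2(a) together. Since $g$ is nondecreasing and $1/4$-Lipschitz, every update (1) is nondecreasing and 1-Lipschitz.

Let $X\subset[-B,B]$ be a grid of spacing $\xi$ containing $0$ and $\pm B$. We choose $\xi$ in A.4. Fix $O(1)$ reference points $G\subset X$ that include $\pm B$ and have consecutive gaps at most 1.

Consider the exact trajectory entering $u$ at $b$. Define its *activity* $A_u^e(b)$ at tolerance $e$ as follows.

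- It is $\infty$ if some updated state is within $e$ of $\pm B$.
- Otherwise, for $g=\bar\sigma$, it counts the records whose logit $h_t+b_t$ is within $e$ of $[-\ell,\ell]$.
- Otherwise, for $g=\sigma$, it is zero.

Activity adds over consecutive nodes. Nonexpansiveness gives

$$A_u^{e+|b-b'|}(b')\ge A_u^e(b).\tag{3}$$

Set $K=\min\{T+1,\lceil110\ln(1/\xi)/\eta\rceil\}$ for $\bar\sigma$, and $K=1$ for $\sigma$. Let $r=\lceil\sqrt K\rceil$.

**Lemma 2 (Active trajectories merge).** *If $A_u^e(b)\ge K$, then $|\Phi_u(b)-\Phi_u(a)|\le e+\xi$ for some $a\in G$.*

*Proof.* Suppose the trajectory comes within $e$ of $-B$. By monotonicity, the trajectory started at $-B$ is then within $e$ of it, and it remains so. The case $+B$ is symmetric.

Otherwise the activity is at most $T$, so $g=\bar\sigma$ and $K\ge110\ln(1/\xi)/\eta$. By symmetry, assume that at least $K/2$ of the counted logits lie in $[-\ell-e,0]$. Let $a\in G$ satisfy $b\le a\le b+1$, and let $y\in[0,1]$ be the current gap between the two trajectories.

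At such a logit $s$, we have $\bar\sigma(s+y)-\bar\sigma(s)\ge c_0(y-e)_+$. That record therefore multiplies $(y-e)_+$ by at most $1-c_0\eta$. No record increases this quantity, so its final value is at most $\exp(-c_0\eta K/2)\le\xi$. □

### A.3 Summaries of quiet trajectories

For $\bar\sigma$, use the ordered letters low, mid, high. Their logit domains are $(-\infty,-\ell]$, $[-\ell,\ell]$, $[\ell,\infty)$, and their link formulas are $0.02$, $\sigma$, $0.98$. For $\sigma$, use a single letter with domain $\mathbb R$, not counted as mid.

A word $\omega$ assigns a letter to each record of a node. Let $\varphi_\omega$ compose the corresponding *unprojected* steps. By Lemma 1, it is 1-Lipschitz and within $\xi$ on $[-B,B]$ of a polynomial of degree $D=O(\log(T/\xi))$.

For $\xi\le e\le1$, an *$e$-summary* of $u$ is a sorted list of disjoint intervals of $X$, called pieces. Each piece has a word $\omega$ and a degree-$D$ polynomial $P$, subject to three conditions.

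- **(S1)** For $b$ in the piece, each logit of the exact trajectory is within $e$ of its letter's domain. Both $\varphi_\omega(b)$ and $P(b)$ are within $e$ of $\Phi_u(b)$.
- **(S2)** Along the list, the words are distinct and coordinatewise nondecreasing. Each has at most $r$ mid letters.
- **(S3)** Every $b\in X$ outside the pieces has $A_u^e(b)>r$.

We store only the endpoints, the number of mid letters, and $P$ in the Chebyshev basis of its piece.

**Lemma 3 (Size).** *A summary has $O(r)$ pieces.*

*Proof.* Consider the first and last pieces meeting an interval between consecutive reference points. They contain starting points whose logits always differ by at most 1. Since $1+2e<2\ell$, no position is low in the first word and high in the last.

Every position where the two words differ is therefore mid in one of them. There are at most $2r$ such positions, and by (S2) each changes once. So at most $2r+1$ pieces meet the interval. □

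**Lemma 4 (Merging).** *From $e$-summaries of the children, an $O(\Lambda e)$-summary of the parent can be built in time $r\cdot\mathrm{polylog}(T/\xi)$, provided the new tolerance is at most 1. A leaf has an $O(\Lambda\xi)$-summary computable in polylogarithmic time.*

*Proof.* If $u_0$ has no pieces, the parent needs none. Otherwise let $\pi(b)$ be the nearest point to $b$ in a piece of $u_0$, with ties broken to the left. Evaluating the stored polynomial at $\pi(b)$ gives a value $\Psi(b)$ within $e$ of the nondecreasing function $\Phi_0(\pi(b))$.

*Cuts.* The pieces of $u_1$ and the gaps around them partition $X$ into segments. For the first point $c$ of each segment other than the first, run binary search on $\Psi$ over $X$. This returns a cut with $\Psi<c$ immediately to its left and $\Psi\ge c$ immediately to its right, whenever those points exist.

The cuts are nondecreasing in $c$: when two searches first part, the larger key goes right. Assign the points between consecutive cuts to the corresponding segment. If $b$ lies in a piece of $u_0$, monotonicity of $\Phi_0\circ\pi$ shows that its segment contains a point $y$ with

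$$|y-\Phi_0(b)|\le e+\xi\le2e.\tag{4}$$

*Pieces.* Intersect each piece of $u_0$ with each interval assigned to a piece of $u_1$, and concatenate the words. Keep the nonempty intersections with at most $r$ mid letters. Merging the sorted lists produces $O(r)$ candidates, and (S2) holds.

By (4), the logit condition in (S1) holds for every candidate with tolerance $3e$. An uncovered point lies outside the pieces of $u_0$, or is assigned to a gap, or has more than $r$ mid letters. By (3) and the logit condition, each case gives $A_u^{3e}(b)>r$. This is (S3).

*Values.* For a kept word $\omega=\omega_0\omega_1$,

$$|\varphi_\omega(b)-\Phi_u(b)|\le|\varphi_{\omega_0}(b)-y|+|\varphi_{\omega_1}(y)-\Phi_1(y)|+|y-\Phi_0(b)|\le6e.$$

Let $\hat y$ be the point of the segment nearest to $\Psi(b)$. Then $|\hat y-\Phi_0(b)|\le4e$. The polynomial of $u_1$ at $\hat y$ is therefore within $5e$ of $\Phi_u(b)$, and within $11e$ of $\varphi_\omega(b)$.

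Rounding each Chebyshev point of the piece to $X$ thus gives $\varphi_\omega$ at that point to within $12e$. By fact 2, the interpolant is within $O(\Lambda e)$ of $\varphi_\omega$, and hence of $\Phi_u$. Rounding its coefficients to $O(\log(D/\xi))$ fractional bits preserves this bound. A one-point piece stores a constant.

*Leaves.* The unprojected step is increasing. Binary searches for $\pm B$ on its $\xi$-accurate values give an interval of $X$ on which projection changes the step by $O(\xi)$. Outside that interval, the projected step is within $O(\xi)$ of $\pm B$. For $\bar\sigma$, split the interval at $\xi$-accurate kink positions. Then interpolate on each part. □

### A.4 Evaluation

By Lemma 4, every summary has tolerance at most $e_*=(C\Lambda)^{H+1}\xi$ for an absolute constant $C$. All computed states are rounded to $X$.

**Algorithm 1** $\mathrm{Walk}(u,b)$

1. If $b$ lies in a piece of $u$, return that piece's polynomial value.
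2. Otherwise count a *failure*. Abort the whole walk once $(H+1)r$ failures have occurred.
3. At a leaf, return the directly computed update. At an internal node, return $\mathrm{Walk}(u_1,\mathrm{Walk}(u_0,b))$.

A walk visits $O(Hr)$ nodes. By nonexpansiveness, each computed state is within $2Te_*$ of the exact trajectory.

The failed nodes form a rooted subtree of height at most $H$. If the walk aborts, this subtree has at least $r$ leaves, and they cover disjoint records. By (S3) and (3),

$$\mathrm{Walk}(u,b)\text{ aborts}\ \Longrightarrow\ A_u^{3Te_*}(b)\ge r^2\ge K.\tag{5}$$

Each node also stores an estimate $Z_u(a)$ of $\Phi_u(a)$ for every $a\in G$. Leaves compute it directly. Internal nodes set $Z_u(a)=\mathrm{Eval}(u_1,Z_{u_0}(a))$.

**Algorithm 2** $\mathrm{Eval}(u,b)$

1. At a leaf, return the directly computed update.
2. Run $\mathrm{Walk}(u_0,b)$. If it returns $y$, return $\mathrm{Eval}(u_1,y)$.
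3. If it aborts, set $y=\mathrm{Eval}(u_0,b)$. Choose $a\in G$ minimizing $|y-Z_{u_0}(a)|$ and return $Z_u(a)$.

*Proof of Theorems 1(a) and 2(a).* Suppose Eval and $Z$ have error at most $E$ at both children. Then $Z_u$ has error at most $2E$, and step 2 has error at most $E+2Te_*$.

In step 3, (5) and Lemma 2 give a reference point whose image under $\Phi_0$ is within $4Te_*$ of $\Phi_0(b)$. The chosen $a$ therefore satisfies $|\Phi_0(a)-\Phi_0(b)|\le4E+4Te_*$. The returned value has error at most $6E+4Te_*$.

The error at the root is thus $O(6^HTe_*)$. Choosing $\log(1/\xi)=C'\log^2(T/\delta)$, with $C'$ a large constant, makes it at most $\delta$ and also ensures $e_*\le1$.

Eval makes only one recursive call to itself, so it costs $\tilde O(r)$. A correction rebuilds at most $H+1$ nodes, each with one merge and $O(1)$ evaluations, and then returns $\mathrm{Eval}(\text{root},0)$. The total is $\tilde O(\sqrt K)$.

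For preprocessing, a node with $m$ records has at most $2m+1$ pieces by (S2), and its walks visit $O(m)$ nodes. Building it costs $\tilde O(m)$, which sums to $\tilde O(T)$. □

### A.5 Logistic regression in fixed dimension

*Proof of Theorem 2(b).* A node at depth $j$ stores a polynomial approximation of $\Phi_u$ on the ball of radius $R_j=R+j(2R+1)$. By Lemma 1, a degree $D=O_d(R\log T\cdot\log(TR/\xi))$ admits an approximant $P^*$ with error $\xi$.

The actual trajectory enters and leaves $u_0$ with norm at most $R$. Nonexpansiveness then gives $\|\Phi_0(w)\|\le\|w\|+2R$ for all $w$. Suppose the children's polynomials $P_0,P_1$ have error at most $e\in[\xi,1]$. Then $P_0$ maps the parent's ball into the children's ball, and $P_1\circ P_0$ is within $2e$ of $\Phi_u$ on the parent's ball.

Take an $R_j/(2D^2)$-net $\Gamma$ of that ball, with $D^{O(d)}$ points. By fact 3, every degree-$D$ polynomial has supremum on the ball at most twice its maximum on $\Gamma$. Using linear programming, fit each coordinate of $P_1\circ P_0$ on $\Gamma$ by a degree-$D$ polynomial with least maximum error.

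The fit differs from $P^*$ by $O_d(e)$ on $\Gamma$, and hence on the ball. Round its coefficients with additional error $\xi$. Leaves fit directly computed values.

The root error is $T^{O_d(1)}\xi$, so $\log(1/\xi)=O_d(\log(T/\delta))$ suffices. A correction performs at most $H+1$ fits. The other nodes' maps are unchanged, so their polynomials remain valid. □

### A.6 Lower bound for the clipped intercept

*Proof of Theorem 1(b).* Given an $n\times n$ Boolean matrix $M$, take the least $T$ with $\min\{T,1/\eta\}\ge40n^2$. Then $T=\mathrm{poly}(n)$ and this minimum is $\Theta(n^2)$.

The ledger ends with at most $10n^2$ working records, which move the state by at most $1/4$ in total. The earlier records alternate $(h,F)=(-10,0)$ and $(10,1)$ with step $\eta$, keeping $|b|\le0.02$. Projection therefore never acts.

*Frames.* At each position write $b=c+sz$. The frame $(c,s)$ is fixed during preprocessing, and known translations are absorbed into $c$. At the first working record, $z=0$ and $s=\eta^3$.

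*Switches.* Two records with $h=-10$ and steps $\eta$ and $\eta-sa$ act as a translation. Changing their labels from $(0,1)$, called off, to $(1,0)$, called on, adds exactly $a$ to $z$. We use $a\le10n$, so both steps are $(1-o(1))\eta$.

*Kinks.* Put $\kappa=c_0\eta$, $\lambda=1-\kappa$ and $\mu=\kappa/\lambda$. Take a record with step $\eta$ and label 0 whose logit equals $-\ell$, respectively $+\ell$, at $z=\theta$. Up to a known translation, it acts as

$$P_\theta(z)=z-\kappa(z-\theta)_+,\qquad\text{respectively}\qquad N_\theta(z)=z+\kappa(\theta-z)_+ .$$

For $s|z-\theta|\le1$, Taylor's theorem bounds the error in $b$ by $\eta s^2(z-\theta)^2$. We analyze these ideal maps first.

Write $[\cdot]$ for clipping to $[0,1]$. Checking the three linear pieces of each composition gives

$$N_\theta(P_{\theta+1}(z))=\kappa\theta+\lambda\big(z+\mu[z-\theta]\big),$$

$$P_\theta(N_{\theta+1}(z))=\kappa\theta+\lambda\big(z+\mu[\lambda(\theta+1-z)]\big).$$

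After shifting $c$ and replacing $s$ by $\lambda s$, these pairs become

$$\mathrm{Up}_\theta(z)=z+\mu[z-\theta],\qquad \mathrm{Down}_\theta(z)=z+\mu[\lambda(\theta+1-z)]-\mu.$$

Define $\mathrm{Bump}_i=\mathrm{Down}_{10i+2}\circ\mathrm{Up}_{10i-3}$, which uses four records. For an integer $k$ and $z\in[10k,10k+1]$, it adds $\mu$ if $k=i$ and fixes $z$ otherwise.

*Ledger.* Begin with $n$ row switches of sizes $10,20,\dots,10n$. For each column $j$, append in order:

1. a switch of size $10n$;
2. $\mathrm{Bump}_i$ for every $i$ with $M_{ij}=1$;
3. a second switch of size $10n$.

This uses at most $4n^2+6n$ records. For a query vector $q$, turn on the first switch of column $j$ if $q_j=0$, and the second if $q_j=1$. The two switches always add $10n$ in total, which we absorb into the frame after the column. When $q_j=0$, the state passes above all of that column's bumps.

Since $n\mu<1$, turning on only row switch $i$ gives the final value

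$$z=10i+\mu\sum_jM_{ij}q_j.$$

*Accuracy.* Throughout, $\eta^3\ge s\ge\eta^3\lambda^{2n^2}\ge\eta^3/2$ and $|z-\theta|\le30n$. The true updates are nonexpansive, so the Taylor errors sum to at most

$$4n^2\cdot\eta^7(30n)^2\le3\eta^5.$$

Rounding the parameters to $O(\log T)$ bits adds at most $\eta^5$. Consecutive values of $\sum_jM_{ij}q_j$ are separated in $b$ by $s\mu\ge c_0\eta^4/2$. For large $n$, an $\eta^5$-accurate answer therefore determines the sum.

*Cost.* Each query vector needs $O(n)$ flips to set the columns and visit all rows. Taking medians over $O(\log n)$ independent copies makes every answer correct with high probability. Correction time $O(n^{1-2\gamma})$ would solve OMv in time $\tilde O(n^{3-2\gamma}+n^2)$ after polynomial preprocessing. □

*Proof of Corollary 1.* The upper bounds are Theorem 1(a) with $\eta=T^{-1/2}/2$ and $\eta=0$. For the exponent $1/2$, use the construction with $\beta=1$ and set $v_t=\eta_t\sqrt t\le1$.

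For the exponent $1/4$, use $\beta=1/2$ and give the padding unit confidence. Its translations form an alternating series with decreasing terms, so still $|b|\le0.02$. The working records occupy the last $O(\sqrt T)$ positions, where $v_t=\eta_t\sqrt t$ lies in $[1-o(1),1]$. □

### A.7 Lower bounds in constant dimension

Both parts of Theorem 3 use the same reduction. Set $\alpha=1/(4p)$, and take $c$ from OV for the saving $\alpha\gamma^2/2$. Split the first set into groups of $N=\lceil n^\alpha\rceil$ vectors of length $k=c\log_2n$.

For each group we build a ledger of length $T=O(N^{1+\gamma})$. Its first $k$ labels spell a query. Its final iterate reveals whether the query is orthogonal to a vector in the group.

Run every vector of the second set against every group, with $O(\log n)$ copies for reliability. The excluded structure would take total time

$$\tilde O\big((n/N)(T^p+nT^{1-\gamma})\big)=\tilde O\big(n^{3/2}+n^{2-\alpha\gamma^2}\big),$$

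contradicting OV. It remains to build the ledgers. Write $\eta=T^{-1/2}$, and pad with zero features when needed.

*Proof of Theorem 3(a).* Split the query into $m=\lceil c/(\alpha\gamma)\rceil$ chunks, encoded as nonnegative integers $z_1,\dots,z_m$ smaller than $Q\le2N^\gamma$. Use $d=m+2$ registers $z_1,\dots,z_m,y,o$. With $\varepsilon=T^{-5}$, store the $z_j$ at scale $\varepsilon^2$, $y$ at scale $\varepsilon^3$, and $o$ at scale $\varepsilon^4$. Absorb known translations as in A.6.

*Loading.* Take a record with $h=-10$ and feature $\varepsilon^22^i/\eta$ in coordinate $z_j$. Flipping its label to 1 adds $2^i$ to $z_j$. So $k$ records load the query.

*Instructions.* For $(a,a')=(z_j,y)$ or $(y,o)$, one record implements $a'\leftarrow a'\pm(a-\theta)_+$. Let $s$ be the scale of $a$, and define $\rho$ by $c_0\eta\rho^2=\varepsilon$. Use label 0 and feature $\rho(\mathbf e_a\mp\mathbf e_{a'})$. Choose $h$ so that the logit is $-\ell+\rho s\tau$, where $\tau=a\mp\varepsilon a'-\theta$. Up to a known translation, Taylor's theorem gives

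$$a'\leftarrow a'\pm\tau_++O(\rho s\tau^2),\qquad a\leftarrow a-\varepsilon\tau_++O(\varepsilon\rho s\tau^2).$$

While registers and thresholds are $O(T)$, each register differs from the ideal instruction by $O(\varepsilon T)$.

*Program.* On integers,

$$\mathbf 1\{a=i\}=(a-i+1)_+-2(a-i)_++(a-i-1)_+,$$

so four records add or subtract an indicator. For each stored vector, do the following.

1. Add to $y$ the number of query chunks that share a 1 with it, using at most $mQ$ indicators.
2. Add $\mathbf 1\{y=0\}$ to $o$.
3. Subtract the indicators of step 1 from $y$.

This takes $O(mNQ)$ records. The ideal final value of $o$ is the number of stored vectors orthogonal to the query.

*Accuracy.* Ideal instructions are 1-Lipschitz in the register they read, and information flows only from the $z_j$ to $y$ to $o$. By induction over the records, the errors in these three layers are $O(\varepsilon T^2)$, $O(\varepsilon T^3)$ and $O(\varepsilon T^4)=O(1/T)$. In particular, all registers remain $O(T)$. Rounding the parameters to $O(\log T)$ bits preserves these bounds.

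The scale of $o$ is $T^{-20}$, so accuracy $T^{-21}$ determines its ideal value. The total movement of $w$ is $O(T\eta\rho)=o(1)$, so the iterates stay in the unit ball. □

*Proof of Theorem 3(b).* For a direction $f$ and $0<s\|f\|\le\eta$, the record $(x,h,F)=(sf/\eta,-s\theta/\eta,0)$ executes

$$\text{if }\langle f,w\rangle\ge\theta,\text{ subtract }sf.\tag{6}$$

Let $T=\Theta(Nk)$ be a power of four, at least twice the length of the loading and testing stages below. Put $\varepsilon=1/(256\,T2^k)$ and $f=(\varepsilon,-1)$. Write $w=(\varepsilon\eta z,\varepsilon^2\eta y)$, so that $\langle f,w\rangle=\varepsilon^2\eta(z-y)$.

*Loading.* Records with $h=-10$ and features $(\varepsilon2^j,0)$, for $0\le j<k$, set $z$ to the integer spelled by their labels. They leave $y=0$.

*Testing.* For each stored vector $a$, append these instructions.

1. For $j=k-1,\dots,0$ with $a_j=0$: if $z-y\ge2^j-\frac12$, subtract $\varepsilon^2\eta2^jf$. This adds $2^j$ to $y$ and subtracts $\varepsilon^22^j$ from $z$.
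2. If $z-y\le\frac12$, add $\eta f/2$ to $w$. Call this a *kick*.
3. For $j=k-1,\dots,0$: if $y\ge2^j-\frac12$, subtract $2^j$ from $y$.

These have the form (6), with directions $f$, $-f$ and $(0,1)$.

Before any kick, $y$ is an integer and $z$ has drifted by less than $1/4$, so every comparison agrees with integer arithmetic. Step 1 leaves remainder zero exactly when the query is a sum of distinct powers $2^j$ with $a_j=0$. That is exactly orthogonality to $a$. If there is no kick, step 3 restores $y=0$.

Apart from kicks, these two stages move $w$ by at most $T\varepsilon\eta2^k=\eta/256$ in total. After one kick, $\langle f,w\rangle>\eta/4$ for the rest of the stage, so there is no second kick. The state ends within $\eta/256$ of $u=\eta f/2$ if an orthogonal vector exists, and within $\eta/256$ of $0$ otherwise.

*Amplification.* Choose a unit vector $x$ with $\langle x,u\rangle=\eta/10$, which is possible because $\|u\|\ge\eta/2$. Append the record $(x,-\eta/20,0)$. It fixes every state within $\eta/50$ of $0$, and it subtracts $\eta x$ from every state within $\eta/50$ of $u$. Moreover,

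$$\|u-\eta x\|^2=\|u\|^2+0.8\eta^2.$$

Replace $u$ by $u-\eta x$ and repeat, for $T/2$ records in all. These records do not depend on the query. Rounding each $x$ toward zero to $O(\log T)$ bits preserves the comparisons and keeps the state within $\eta/50$ of its target.

At the end, $\|u\|^2=0.4+o(1)$. For large $T$, the two possible outcomes are more than $1/2$ apart, and all iterates lie in the unit ball. An answer with accuracy $1/4$ distinguishes them. □
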